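# The Learnability of Description Logics with Cyclic Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Hirsh proved that the description logic CoreClassic is learnable from positive examples when its concept graphs are acyclic and have polynomially many paths. We extend this theorem to cyclic graphs. In particular, every target can be learned from positive examples of size $n$ that contain at most $k$ equality constraints, with one-sided error, $n^{O(k)}$ mistakes and $n^{O(k)}$ time per example. These bounds depend on neither the target nor the vocabulary, and the exponent of the mistake bound is optimal up to a constant factor. The hypotheses are not CoreClassic descriptions, and we prove that they cannot be. We then classify all families of examples of bounded out-degree that are defined by the shape of their graphs. Each family is learnable from positive examples with one-sided error, or efficiently learnable but not with one-sided error, or as hard to predict as Boolean formulas.

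**Keywords:** mistake bounds, pac-learning, description logics, equality constraints, positive examples

## 1. Introduction

### 1.1. Motivation and prior work

An equality constraint says that two chains of attributes lead to the same individual. Cohen and Hirsh (1994), cited below as CH, studied the effect of such constraints on learning in the logic CoreClassic. They showed that the full language is not pac-learnable unless RP = NP. Their positive result (CH, Theorem 5) concerns $k$-CoreClassic, whose concept graphs $G$ contain at most $\|G\|^k$ walks. This sublanguage is learnable from positive examples of size $n_e$, over any vocabulary, with one-sided error and at most $n_e^{k+1}+3n_e^k$ mistakes.

A graph with a cycle contains infinitely many walks. The theorem therefore excludes even the single constraint that a person is the spouse of his or her spouse. Its algorithm fails too, since least common subsumers of cyclic graphs can be exponentially large.

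Frazier and Pitt (1996) later learned the whole of Classic with the help of membership queries. Cohen (1998) showed that without queries the problem is cryptographically hard, whatever form the hypotheses take. To our knowledge, $k$-CoreClassic has remained the weakest restriction on equalities known to permit learning from examples alone.

### 1.2. Contributions of the paper

Our main result, Theorem 4, replaces $k$-CoreClassic by the *strictly $k$-tame* graphs. These include all of $k$-CoreClassic, on which our algorithm makes the same predictions as that of CH. They also include every description with at most $k-2$ equality constraints, cyclic or not. Learning still uses only positive examples, has one-sided error, and is independent of the vocabulary. Theorem 5 uses negative examples to learn the larger class of *$k$-tame* graphs.

Theorem 6 shows that both restrictions are exact among families of bounded out-degree that are closed under taking subgraphs and changing the lengths of attribute chains. Efficient one-sided learning is possible precisely for the strictly tame families. This equivalence is unconditional. Under a standard cryptographic assumption, efficient prediction is possible precisely for the tame families.

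Sections 2 and 3 give the definitions. Section 4 identifies three obstacles to learning. Section 5 presents the algorithms and the classification, and Section 6 discusses related work.

## 2. Models of learnability

### 2.1. Preliminary definitions

As in CH, examples are themselves concepts. An example is positive if the target subsumes it, and negative otherwise. We allow every CoreClassic target and restrict only the examples. The sizes of the target and the examples are bounded by $n_t$ and $n_e$, and we put $n=n_e+2$. Operations on symbols have unit cost.

### 2.2. Pac-learning and prediction

A *pac-learner* receives labeled examples from an unknown distribution. In time polynomial in $n_t,n_e,1/\epsilon$ and $1/\delta$, it must output a CoreClassic concept that, with probability at least $1-\delta$, has error at most $\epsilon$. A *polynomial predictor* may instead output any hypothesis that can be evaluated in polynomial time.

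### 2.3. Mistake-bounded learning

An *on-line learner* is a deterministic algorithm that accepts or rejects each example and is then told its label. It is *one-sided* if, whatever the target, it never accepts a negative example. It is *efficient* if its number of mistakes and its time per example are polynomial in $n_t$ and $n_e$. An efficient on-line learner yields a polynomial predictor (Littlestone, 1989).

The model of CH, *mb-identifiability with one-sided error*, asks for an efficient one-sided learner that reads only positive examples and outputs a CoreClassic hypothesis after each.

## 3. The CoreClassic description logic

### 3.1. Descriptions and concept graphs

Descriptions are built from primitive class symbols by three constructors. (AND $D_1\dots D_r$) is conjunction. (ALL $a$ $D$) requires all fillers of the role $a$ to satisfy $D$. (SAME-AS $u$ $v$) equates the values of two possibly empty chains of *attributes*, which are functional roles.

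A *concept graph* is a finite directed graph with a root from which every vertex is reachable. Vertices carry sets of primitives, and edges carry roles. Edges leaving the same vertex carry different roles. The size $\|G\|$ counts edges and occurrences of primitives, and we write $\nu(G)=\|G\|+2$.

A *walk* may repeat vertices and a *path* may not. Either is *rooted* if it starts at the root. A *component* is a strongly connected component. The *rank* of a connected graph is $|E|-|V|+1$. Passing to a connected subgraph cannot increase it.

CH (Theorem 1) give polynomial-time translations between descriptions and concept graphs. A description with $k$ SAME-AS conditions becomes a graph of rank at most $k$. Indeed, each SAME-AS contributes rank at most one, ALL preserves rank, AND adds ranks, and merging equally labeled edges does not increase rank. Conversely, a graph of rank $k$ whose roles are attributes becomes a description with $k$ SAME-AS conditions.

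### 3.2. Subsumption

We say that $T$ *subsumes* $G$, and write $G\Rightarrow T$, if some map from the vertices of $T$ to those of $G$ preserves the root, the labeled edges and the primitives. This is the subsumption test of CH (proof of Theorem 2).¹

A graph *can follow* a word $w$ of roles if $w$ labels a rooted walk. A vertex *has* a symbol $a$ if $a$ is one of its primitives or labels an edge leaving it.

Our positive results hold for all vocabularies. Our negative results use two attributes $0,1$ and one primitive acc. Let $T_w$ be the graph of (ALL $w$ acc). Then $G\Rightarrow T_w$ exactly when $w$ leads in $G$ to a vertex labeled acc, and in this case we say that $G$ *accepts* $w$.

## 4. Negative results

### 4.1. CoreClassic hypotheses do not suffice

An extension of the theorem of CH to cyclic descriptions must change the form of the hypotheses. The second part of the next theorem assumes the randomized exponential time hypothesis: no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{o(N)}$ (cf. Impagliazzo & Paturi, 2001).

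**Theorem 1.** *(a) Descriptions with at most one SAME-AS condition are not mb-identifiable with one-sided error.*

*(b) Under the randomized exponential time hypothesis, CoreClassic is not pac-learnable from examples with at most 513 SAME-AS conditions.*

**Proof:** (a) For each prime $p<n_e$, let $C_p$ be a cycle of $p$ edges labeled $0$, with acc at the root. Let $\Pi$ be the product of these primes. Take the target acc, and keep presenting some $C_p$ that the current hypothesis rejects. The mistake bound ensures that some hypothesis $H$ subsumes every $C_p$.

The same examples are positive for $T_{0^\Pi}$, so one-sidedness gives $H\Rightarrow T_{0^\Pi}$. The words $0^i$ with $0\le i<\Pi$ reach distinct vertices of $H$, because any two of them reach distinct vertices of some $C_p$. Hence $H$ has $2^{\Omega(n_e)}$ vertices, too many to produce in polynomial time.

(b) Consider a 3CNF formula on $N$ variables. Divide the first $2\lceil\sqrt N\rceil$ primes into two equal groups. Give each variable $x$ its own pair $(p_x,q_x)$, with one prime from each group. An integer $e$ *names* $x$ if $e\equiv1\pmod{p_xq_x}$. A word $0^{e_1}1\cdots0^{e_j}1\,0^e$ defines the assignment that makes true exactly the variables named by at least one of $e_1,\dots,e_j$.

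For a clause $C$, let $M$ be the product of the at most six distinct primes of its variables. The graph $G_C$ is the reachable part of the following graph.

- Its vertices are pairs $(\alpha,y)$, where $\alpha$ assigns values to the variables of $C$ and $y\in\mathbb Z_M$. The root is (all false, $0$).
- A $0$-edge increments $y$.
- If $y$ is $0$ or $1$ modulo every prime factor of $M$, a $1$-edge leads to $(\alpha',0)$. Here $\alpha'$ is $\alpha$ with the variables named by $y$ made true.
- A vertex is labeled acc if $\alpha$ satisfies $C$.

This graph has size polynomial in $N$. It has one $0$-edge per vertex and at most $8\cdot64$ other edges, so its rank is at most 513. Take the $G_C$ as positive examples. The only negative example is an unlabeled vertex with loops $0$ and $1$.

A consistent hypothesis uses only $0$, $1$ and acc, since it subsumes the $G_C$. It must use acc in order to reject the negative example. A word leading to acc is then accepted by every $G_C$, and so defines a satisfying assignment.

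Conversely, suppose that a satisfying assignment exists. Let $e_x\ge0$ be the least integer that is $1$ modulo $p_x$ and $q_x$ and $0$ modulo the other chosen primes. It names only $x$. Let $w$ be the concatenation of the words $0^{e_x}1$ over the true variables. Then $T_w$ is consistent and has size $2^{O(\sqrt N\log N)}$.

Run a pac-learner on the uniform distribution over the examples, with $\epsilon$ below the weight of one example and with the time allowed for targets of this size. Test its output for consistency. This decides satisfiability in randomized time $2^{O(\sqrt N\log N)}$. ■

### 4.2. A lower bound for one-sided learners

**Definition.** A *diagonal family* is a finite family of pairs $(G_z,w_z)$ such that $G_z$ accepts $w_{z'}$ if and only if $z\ne z'$.

**Lemma 1.** *Present the graphs of a diagonal family, once each, as positive examples of the trivial target* (AND). *A one-sided learner errs on all of them, even if it is told a bound $n_t\ge\max_z\|T_{w_z}\|$.*

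**Proof:** When $G_z$ arrives, all earlier examples are positive for $T_{w_z}$ and $G_z$ is negative for it. The learner must therefore reject $G_z$. ■

**Theorem 2.** *For fixed $r\ge1$, every one-sided learner can be forced to make $\Omega((n_e/\log n_e)^r)$ mistakes on examples with $2r+1$ SAME-AS conditions.*

**Proof:** Let $Q$ be the set of primes up to $\ell$. For $z=(p_1,\dots,p_r)\in Q^r$, form $G_z$ from cycles of $0$-edges of lengths $p_1,\dots,p_r$ and one further vertex, which has both loops and the label acc. The root is position $0$ of the first cycle. From position $0$ of every cycle, a $1$-edge leads to the accepting vertex. From position $1$ of every cycle but the last, a $1$-edge leads to position $0$ of the next. The rank is $2r+1$ and the size is at most $r\ell+2r+2$.

Let $x(p)\ge0$ be $1$ modulo $p$ and $0$ modulo the other primes of $Q$. Put $w_z=0^{x(p_1)}1\cdots0^{x(p_r)}1$. In $G_z$, the word $w_{z'}$ enters the accepting vertex at the first coordinate where $z$ and $z'$ differ. If $z=z'$, its last letter cannot be followed. Now apply Lemma 1, noting that $|Q|=\Omega(\ell/\log\ell)$. ■

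### 4.3. Shapes that can emulate DFAs

The *shape* of a concept graph is the rooted multigraph left when all labels are erased.

**Definition.** A *shape class* is a set of shapes closed under three operations:

- deleting edges, together with any vertices that become unreachable;
- subdividing an edge;
- suppressing a non-root vertex of in-degree and out-degree one, which undoes a subdivision.

The *examples of the class* are all concept graphs whose shapes belong to it.

Thus a shape class restricts the pattern of equalities, but leaves the labels and lengths of chains free. Acyclicity, bounded rank and planarity each define a shape class.

**Definition.** Let $P$ be a rooted path. A *detour* from a vertex $v$ of $P$ is a walk that leaves $v$ by an edge not on $P$ and ends, or *lands*, at its first return to $P$. A *relay of order $m$* consists of $P$, distinct vertices $v_1,\dots,v_m$ in this order on $P$, and a detour from each $v_j$. For $j<m$, the detour from $v_j$ must land no later on $P$ than $v_{j+1}$.

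**Example:** A path of $m$ edges, each doubled, contains a relay of order $m$. So does the same path with a loop added at each vertex, or with an edge from each vertex back to the root. □

We need relays in a normal form. A *clean relay* of order $m$ is a shape consisting of a spanning tree of *default edges*, directed toward a vertex $t$, and $m$ further edges $d_j$ from $v_j$ to $h_j$. Call the root, $t$, the $v_j$ and the $h_j$ *named*. We require that:

- the $v_j$ are distinct and occur in order on the default path from the root;
- $h_j$ is not the root, and $d_j$ is its only incoming edge;
- for $j<m$, the default path from $h_j$ passes through $v_{j+1}$;
- every unnamed vertex has in-degree at least two.

The leaves of the tree are among the root and the $h_j$. So at most $m$ vertices are unnamed, and there are at most $3m+2$ vertices in all.

**Lemma 2.** *Suppose that the shapes of a shape class $\mathcal S$ contain relays of every order. Then some algorithm, given $m\ge4$, constructs a clean relay of order $m$ in $\mathcal S$ in time polynomial in $m$.*

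**Proof:** Start with any relay. For each vertex $x$ off $P$ that can reach $P$, let $\lambda(x)$ be the earliest vertex at which a walk from $x$ can first meet $P$. Keep the first edge of a shortest such walk. If its head is off $P$, the head has the same value of $\lambda$ and a shorter such walk. Hence kept edges lead from $x$ to $\lambda(x)$.

Also keep $P$ and the first edge of each detour, subdividing that edge once to create $h_j$. Delete all other edges and all unreachable vertices, and suppress unnamed vertices of in-degree one. The result is a clean relay in $\mathcal S$.

It remains to make the choice computable. In a clean relay, let $x\wedge y$ be the first common vertex of the default paths from $x$ and $y$. Every vertex is $x\wedge y$ for some named $x,y$. Thus the relay can be constructed in polynomial time from the truth values of the statements

$$x\wedge y\text{ lies on the default path from }x'\wedge y',$$

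where $x,y,x',y'$ are named. Each statement involves at most four indices. Color each four-element set of indices by the table of these truth values, with the indices renamed $1,2,3,4$ in increasing order. There are finitely many colors.

Deleting some of the $d_j$, and suppressing as before, gives a clean relay in $\mathcal S$ with unchanged colors on the remaining indices. By Ramsey's theorem, $\mathcal S$ contains monochromatic clean relays of every order. One color occurs for infinitely many orders, and hence for all orders $m\ge4$. The algorithm has this color built in. ■

**Lemma 3.** *Let $\mathcal S$ be as in Lemma 2, and let $s\ge2$. There are polynomial-time maps $u\mapsto\phi(u)$ on binary words, and $A\mapsto G_A$ from acyclic $s$-state partial DFAs over $\{0,1\}$ to examples of $\mathcal S$, such that $G_A$ accepts $\phi(u)$ exactly when $A$ accepts $u$. Moreover, $\|G_A\|=O(s^3)$ and $|\phi(u)|=O(s^2(|u|+1))$.*

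**Proof:** Take the clean relay of order $m=2s$, and put $B=3m+2$. Subdivide so that the default distance from each $v_j$ to $v_{j+1}$ is exactly $B$. There are now at most $B^2$ vertices. Label all default edges $0$, and let $c$ be the default distance from the root to $v_1$.

Number the reachable states of $A$ so that the initial state is $1$ and all transitions increase the number. State $q$ is represented by $v_{2q-1}$, which is labeled acc if $q$ accepts.

For $b\in\{0,1\}$, put $j=2q-1+b$. If $q$ has no $b$-transition, delete $d_j$. If the transition leads to $q'$, then $2q'-1>j$. So the default path from $h_j$ reaches $v_{2q'-1}$ after some number $\ell<B^2$ of steps. Subdivide $d_j$ and label it with the word $1\,0^{B^2-\ell}$.

The word $0^{bB}1\,0^{B^2}$ now leads from $v_{2q-1}$ to $v_{2q'-1}$, and it cannot be followed if the transition is missing. Let $\phi(u)$ be $0^c$ followed by these words for the successive letters $b$ of $u$. ■

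**Theorem 3.** *Suppose that the shapes of a shape class contain relays of every order. If the targets $T_w$ are polynomially predictable on its examples, then Boolean formulas are polynomially predictable.*

**Proof:** By Barrington (1989), a formula on $N$ variables is equivalent to a sequence of $L$ instructions $(i,\pi_0,\pi_1)$, where $L$ is polynomial in the formula size and $\pi_0,\pi_1$ permute five points. On input $x$, the product of the permutations $\pi_{x_i}$ is a 5-cycle if the formula is true and the identity otherwise. Pad with identity instructions so that $L$ depends only on the size bound. Encode the sequence as a word $u$, with $\lceil\log_2N\rceil+14$ bits per instruction.

For each $x$, an acyclic DFA $A_x$ with $O(LN)$ states evaluates such words. It stores the instruction number, the part of the current instruction read so far, and the current image of the point $1$. It accepts if this point has moved at the end. By Lemma 3, $G_{A_x}\Rightarrow T_{\phi(u)}$ exactly when $x$ satisfies the formula. The example is computed from $x$ and the size bound alone, and the target has polynomial size. ■

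A polynomial predictor for Boolean formulas would invert RSA and factor Blum integers in probabilistic polynomial time (Kearns & Valiant, 1994).

## 5. Positive results

### 5.1. An algorithm for learning from positive examples

A cyclic graph has infinitely many walks, but they explore it in only finitely many ways. Our learner groups walks accordingly.

**Definition.** Suppose that $G$ can follow $w$. Number the vertices of the walk $0,1,2,\dots$ in order of first visit. List its edges as triples (tail, role, head) in order of first traversal. This list is the *sketch* $\mathrm{sk}_G(w)$, and $\mathrm{Sk}(G)$ is the set of all sketches of $G$. A listed edge is *closing* if its head had been visited before its first traversal. Otherwise it *discovers* its head.

A sketch $\sigma$ is itself a concept graph, and its rank is its number of closing edges. Let $W(\sigma)$ be the set of words $w$ with $\mathrm{sk}_\sigma(w)=\sigma$. Let $W(\sigma,i)$ contain those that end at vertex $i$. The following facts are immediate.

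- **(F1)** If $\sigma\in\mathrm{Sk}(G)$, each vertex $i$ of $\sigma$ corresponds to a unique vertex $\sigma_G(i)$ of $G$, and every word of $W(\sigma,i)$ leads there. Every prefix of $\sigma$ is in $\mathrm{Sk}(G)$. If $\mathrm{sk}_G(w)=\sigma$, then $w\in W(\sigma)$.
- **(F2)** After a walk discovers a vertex, its next step, if any, traverses the next edge of the sketch. This holds because no edge leaving that vertex has yet been used.

**Definition.** A *defect* of $G$ is a tuple of one of two kinds, where $\sigma,\tau\in\mathrm{Sk}(G)$:

- $(\sigma,i,a)$, where $\sigma_G(i)$ does not have the symbol $a$;
- $(\sigma,i,\tau,j)$, where $\sigma_G(i)\ne\tau_G(j)$.

For any concept graph $H$, let $H[\sigma,i]$ be the set of vertices of $H$ reached by words of $W(\sigma,i)$. We say that $H$ *exposes* $(\sigma,i,a)$ if some vertex of $H[\sigma,i]$ has $a$. It exposes $(\sigma,i,\tau,j)$ if $H[\sigma,i]\cap H[\tau,j]\ne\emptyset$.

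**Example:** The graph of (AND person (SAME-AS (spouse spouse) ())) has three sketches. The longest is $\sigma=(0,\text{spouse},1)(1,\text{spouse},0)$, and $W(\sigma,1)=\{\text{spouse}^3,\text{spouse}^5,\dots\}$. The tuple $(\sigma,1,\text{person})$ is a defect. It is exposed by any graph that requires one of these words to lead to a person. □

For a target $T$, fix a spanning tree directed away from the root, and let $w_x$ label the tree path to $x$. Define the *critical tuples* of $T$ to be:

- all $(\sigma,i,a)$ such that $w_x\in W(\sigma,i)$ for some vertex $x$ that has $a$;
- all $(\sigma,i,\tau,j)$ such that $w_xa\in W(\sigma,i)$ and $w_y\in W(\tau,j)$ for some $a$-edge from $x$ to $y$.

**Lemma 4.** *(a) No graph exposes one of its own defects. (b) Every positive example exposes every critical tuple. (c) Every negative example has a critical defect.*

**Proof:** Part (a) holds because $G[\sigma,i]\subseteq\{\sigma_G(i)\}$ by (F1). For (b), $T$ exposes its critical tuples, and a subsumption map from $T$ to $G$ sends $T[\sigma,i]$ into $G[\sigma,i]$.

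For (c), suppose that $G$ has no critical defect. Induction along the spanning tree, using tuples of the first kind, shows that $w_x$ leads in $G$ to a vertex $g(x)$ having every symbol that $x$ has. Tuples of the second kind then show that $g$ preserves edges. Hence $G\Rightarrow T$. ■

**Definition.** The algorithm SketchLearn stores the positive examples on which it has erred. While the store is empty, it rejects everything. Afterwards, it accepts $G$ if and only if no defect of $G$ is exposed by all stored examples.

Different stored examples may expose a defect by different words. So they can be tested one at a time, and their least common subsumer is never built.

### 5.2. A restricted sublanguage

Call a vertex *rich* if it can reach a component of rank at least two, and *thin* otherwise. Everything reachable from a thin vertex is thin. A thin vertex has at most one outgoing edge inside its component. A *fork* is a vertex with at least two outgoing edges whose heads are rich.

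**Definition.** Let $k\ge1$. A graph $G$ is *$k$-tame* if it has at most $\nu(G)^k$ sketches, each with at most $k$ closing edges. It is *strictly $k$-tame* if, in addition, every rooted walk visits at most $k$ distinct forks.

**Proposition 1.** *Every graph of $k$-CoreClassic is strictly $k$-tame. Every graph of rank at most $r$ is strictly $(r+2)$-tame. In particular, this holds for every description with at most $r$ SAME-AS conditions.*

**Proof:** An acyclic graph has no closing edges and no forks, and its sketches correspond to its rooted paths. This proves the first claim.

Now let $G$ have rank at most $r$, so that each sketch has at most $r$ closing edges. Extend the discovering edges of a sketch to a spanning tree of $G$ directed away from the root. List the at most $r$ edges outside this tree, beginning with the closing edges in their order. Also record the number of closing edges and the last edge of the sketch, if any.

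These data determine the sketch. By (F2), the discovering edges just before a closing edge are the still unlisted edges on the tree path to its tail. The final discovering edges are recovered in the same way from the last edge. Hence there are at most $\nu(G)^{r+2}$ sketches.

Finally, the rich vertices, if there are any, induce a connected subgraph in which all out-degrees are positive. The number of forks is at most the value of $|E|-|V|$ for this subgraph, which is less than $r$. ■

Each example has few sketches, but successive examples could conceivably keep supplying new ones. The next lemma limits the sketches that are compatible with all earlier examples.

A *marked sketch* of $G$ is a sketch in which the vertices corresponding to forks of $G$ are marked. Prefixes inherit their marks.

**Lemma 5.** *Let $G_1,\dots,G_M$ be strictly $k$-tame, with $\nu(G_t)\le n$ for all $t$. Let $\Lambda$ consist of all $\sigma$ for which there is a $t$ such that $\sigma$ is a marked sketch of $G_t$ and each of $G_1,\dots,G_t$ can follow some word of $W(\sigma)$. Then $|\Lambda|\le n^{31k+15}$.*

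**Proof:** We give each $\sigma\in\Lambda$ a short code, from which it can be recovered given $G_1,\dots,G_M$. Write $\sigma=e_1\cdots e_L$, where $e_r=(i_r,a_r,j_r)$ and $L\le n-2$. All the roles $a_r$ occur in $G_1$. There are at most $k$ closing edges and at most $k$ marked vertices.

*Guides.* Let $O_r$ be the first graph of the sequence that has $e_1\cdots e_{r-1}$ as a marked sketch. It comes no later than $G_t$, so it can follow some word of $W(\sigma)$. Let $x_r$ be the vertex of $O_r$ corresponding to $i_r$. Consider the letter with which this word first traverses $e_r$ in $\sigma$. By (F1), the word stands at $x_r$ in $O_r$ just before this letter. Hence $x_r$ has an outgoing $a_r$-edge. Let $h$ be the least $r$ for which this edge has a thin head, or $L+1$ if there is no such $r$.

*The thin part.* If $h\le L$, fix a word $w\in W(\sigma)$ that $O_h$ can follow. For $r\ge h$, let $f_r$ be the edge that $w$ traverses in $O_h$ at the moment when it first traverses $e_r$ in $\sigma$. Let $y_r$ be the head of $f_r$. All the $y_r$ are thin.

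Call an edge traversed by $w$ in $O_h$ an *exit* if its tail is thin, it leaves its tail's component, and $w$ also traverses another edge with the same tail. At a thin vertex, at most one traversed outgoing edge is not an exit.

A walk leaves each component at most once, so every exit is traversed once and different exits leave different components. The tail of an exit is visited at least twice. The first revisit of a vertex in its component is made along a closing edge inside that component. Since $\mathrm{sk}_{O_h}(w)$ has at most $k$ closing edges, there are at most $k$ exits.

*The code.* Call an index $r\le L$ *special* if one of the following holds:

- $r=1$ or $r=h$;
- $e_r$ or $e_{r-1}$ is closing;
- $e_r$ or $e_{r-1}$ discovers a marked vertex;
- $r>h$ and $f_r$ is an exit.

At most $5k+2$ indices are special. The code gives $L$, $h$, the mark of the root and, if $h\le L$, the position of $\mathrm{sk}_{O_h}(w)$ in a fixed listing of $\mathrm{Sk}(O_h)$. For each special $r$ it also contains a record of six fields: $r$, $i_r$, $a_r$, $j_r$, the mark of $j_r$, and $y_r$ (a dummy value if $r<h$). Each field has at most $n$ values. Padding to $5k+2$ records by repetition, we obtain at most

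$$n^3\cdot n^k\cdot n^{6(5k+2)}=n^{31k+15}$$

codes.

*Decoding.* Suppose that the marked prefix $e_1\cdots e_{r-1}$ is known, together with $y_{r-1}$ if $r>h$. Then $O_1,\dots,O_r$ are known. If $r$ is special, read its record. Otherwise $i_r=j_{r-1}$ by (F2), $j_r$ is the next unused number, and both vertices are unmarked. It remains to find $a_r$.

If $r<h$, then $x_r$ is not a fork of $O_r$, and its $a_r$-edge has a rich head. Only one edge leaving $x_r$ has this property, so $a_r$ is determined.

If $r>h$, then $f_r$ leaves $y_{r-1}$ by (F2), and it is not an exit. The sketch $\mathrm{sk}_{O_h}(w)$ identifies the only such traversed edge. This determines both $a_r$ and $y_r$. ■

We can now prove the main result.

**Theorem 4.** *For every CoreClassic target, SketchLearn is one-sided. On any sequence of strictly $k$-tame positive examples of size at most $n_e=n-2$, it makes $n^{O(k)}$ mistakes and takes time $n^{O(k)}$ per example. These bounds are independent of the target and of the alphabets.*

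**Proof:** By Lemma 4, a negative example has a defect that every positive example exposes. So the algorithm is one-sided.

Let $G_1,\dots,G_M$ be the first $M$ examples on which it errs. For $t\ge2$, the graph $G_t$ has a defect $D_t$ exposed by all of $G_1,\dots,G_{t-1}$. These defects are distinct, because $G_t$ exposes $D_{t'}$ for every $t'>t$ and does not expose $D_t$.

A graph that exposes a tuple can follow a word of $W(\sigma)$ for each sketch $\sigma$ in the tuple. Hence the sketches in $D_t$, marked according to $G_t$, belong to $\Lambda$. If $D_t$ is of the first kind, its symbol occurs in $G_1$. Lemma 5 gives

$$M\le1+n^2|\Lambda|+n^2|\Lambda|^2=n^{O(k)}.$$

For the running time, generate $\mathrm{Sk}(G)$ one edge at a time. A sketch can be extended by exactly those unused edges whose tails are reachable, within the sketch, from the head of its last edge (from the root, if it is empty). Only symbols of $G_1$ matter, so at most $2n^{2k+2}$ defects need testing.

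For $\sigma=e_1\cdots e_L$, the language $W(\sigma,i)$ is recognized by an automaton with at most $n^2$ states. It stores the current vertex and the number $r$ of edges used so far, permits only the edges $e_1,\dots,e_{r+1}$, and accepts in state $(i,L)$. Reachability in its product with $G_t$ yields $G_t[\sigma,i]$. Each exposure test therefore takes polynomial time. ■

On acyclic examples, $W(\sigma,i)$ contains at most one word. A defect is then exposed by all stored graphs exactly when it is exposed by their product, which is their least common subsumer (CH, Theorem 4). By Lemma 4 and its proof, an example has no such defect exactly when the product subsumes it. Thus SketchLearn makes the same predictions as the algorithm of CH on $k$-CoreClassic, and retains their mistake bound there.

For descriptions with $k$ SAME-AS conditions, Theorem 2 shows that the exponent in Theorem 4 must grow linearly in $k$.

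### 5.3. Learning with negative examples

If both kinds of error are allowed, the restriction on forks can be dropped.

**Theorem 5.** *Every CoreClassic target can be learned on-line from $k$-tame examples, with mistakes and time per example bounded by $(n_t+n)^{O(k)}$, independently of the alphabets.*

**Proof:** Consider a word $w$ of length at most $n_t$. A pair $(\sigma,i)$ with $w\in W(\sigma,i)$ is determined by the positions of $w$ at which closing edges are first traversed, together with their heads. At every other position, the walk follows an existing edge if there is one and otherwise discovers a vertex. So at most $(n_t+1)^{2k}$ such pairs have at most $k$ closing edges. Consequently at most $s=2(n_t+1)^{4k+1}$ critical tuples can be defects of $k$-tame graphs.

The learner rejects until it sees a positive example. That example contains every symbol of the target, and from then on defects $(\sigma,i,a)$ with any other symbol $a$ are ignored. Each example has at most $q=2n^{2k+2}$ remaining defects.

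The learner keeps a list of tuples, initially empty, and rejects exactly the examples that have a listed defect. After wrongly accepting an example, it adds that example's defects to the list. After wrongly rejecting one, it removes that example's defects.

By Lemma 4, every wrong acceptance adds a new critical tuple, and no critical tuple is ever removed. There are thus at most $s$ wrong acceptances and at most $sq$ insertions. Every wrong rejection removes a tuple. The number of mistakes is therefore at most $1+s+sq$. The time bound follows by generating the defects as in Theorem 4. ■

### 5.4. The boundary of learnability

It remains to show that the obstacles of Sections 4.2 and 4.3 are the only ones.

A *route* is the sequence of edges between different components that some walk uses. For components $A$ and $B$, write $A\ll B$ if there are at least two routes from $A$ to $B$.

**Lemma 6.** *Let $G$ have out-degree at most $d$, where $d\ge2$, and no relay of order $m$. Put $f=d^{2m^2}$. Then:*

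1. *every component has rank at most $f$;*
2. *every rooted route, together with the components it meets, forms a graph of rank at most $mf$;*
3. *there is no chain $A_1\ll\cdots\ll A_{2m}$;*
4. *$G$ is $(mf+2m+2)$-tame.*

**Proof:** (1) Let $K$ be a component, and let $r$ be the end of a shortest rooted path to $K$. Call a vertex of $K$ *branching* if it has at least two outgoing edges within $K$. We claim that every path in $K$ from $r$ has fewer than $2m^2$ branching vertices.

Suppose otherwise, and prefix such a path with the path to $r$. Let $P$ be the resulting rooted path, $t$ its end, and $Q$ a path in $K$ from $t$ to $r$. Call a vertex of $Q$ other than $t$ a *record* if it lies on $P$, earlier than all vertices of $P$ that $Q$ has already visited. The part of $Q$ from the preceding vertex of $P$ to a record is a detour that lands before it starts. These detours have distinct starting points, so there are fewer than $m$ records.

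Divide the part of $P$ in $K$ into $2m$ intervals, each with at least $m$ branching vertices. Fewer than $m$ intervals contain a vertex with a detour that lands no later than the end of that interval, since $m$ such intervals would give a relay. Choose an interval $I$ that contains neither such a vertex nor a record. Let $P'$ be $P$ cut off at the end of $I$.

Every branching vertex of $I$ has a detour from $P$, and it lands beyond $P'$. Continue this detour along $P$ to $t$, and then along $Q$ until it first meets $P'$. The meeting point is a record, so it lies before $I$. This gives a relay of order $m$ on $P'$, a contradiction.

By the claim, a spanning tree of $K$ directed away from $r$ contains at most $(f-1)/(d-1)$ branching vertices. Each contributes at most $d-1$ to the value of $|E|-|V|$ for $K$, so $K$ has rank at most $f$.

(2) Choose a rooted path $P$ that follows the route. In each component on the route that contains a cycle, the last vertex of $P$ has a detour landing no later than itself. Hence fewer than $m$ of these components contain cycles. The rank in question is the sum of their ranks.

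(3) Given such a chain, take a rooted path $P$ through all the $A_i$. For each odd $i$, some walk from a vertex of $P$ in $A_i$ to a vertex of $P$ in $A_{i+1}$ takes a different route from $P$. Its first edge not on $P$ begins a detour. Both ends of this detour lie in the stretch of $P$ from $A_i$ through $A_{i+1}$. These $m$ stretches are disjoint, so the detours form a relay, a contradiction.

(4) Let $\eta(B)<2m$ be the largest number of components in a $\ll$-chain ending at $B$. This number never decreases along an edge. If $\eta(A)=\eta(B)$, there is at most one route from $A$ to $B$. A rooted route is therefore determined by its last component and the edges at which $\eta$ increases. So there are at most $\nu(G)^{2m}$ rooted routes. By (2) and Proposition 1, each accounts for at most $\nu(G)^{mf+2}$ sketches, all with at most $mf$ closing edges. ■

**Lemma 7.** *Let $\mathcal S$ be a shape class of bounded out-degree with no relay of order $m$. Suppose that rooted walks in its shapes visit arbitrarily many distinct forks. Then for every $s\ge1$ its examples include the graphs of a diagonal family with $2^s$ members, whose graphs and words have size $O(s^2)$.*

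**Proof:** Let $k$ be the constant of Lemma 6(4). By (F2), the discovering edges of a sketch form a tree with at most $k+1$ leaves. Hence some shape of $\mathcal S$ has a rooted path $P$ with at least $k+2ms$ forks. At each of them choose a *side edge*, meaning an outgoing edge that is not on $P$ and has a rich head.

Consider $P$ together with the components it meets. Extend $P$ to a spanning tree of this graph directed toward the end of $P$. No side edge is in this tree. By Lemma 6(2), at most $k$ side edges stay inside their components. Discard these, and divide $P$ into $2m$ intervals, each with at least $s$ of the remaining forks.

Suppose that every interval contained a remaining fork $v$ whose side edge can be continued to a vertex $y$ of $P$ no later than the end of the interval. The side edge leaves the component of $v$, so $y$ is in a later component. There are then two routes from the component of $v$ to that of $y$, and hence also to that of any vertex in the next interval. The components of these $2m$ forks would contradict Lemma 6(3).

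So there are forks $u_1,\dots,u_s$, in order on $P$, whose side edges cannot be continued to any vertex of $P'$, the initial part of $P$ ending at $u_s$. Keep $P'$ and these side edges. Among the rich vertices reachable through them, keep further edges as follows.

- In each component of rank at least two, choose a *hub* with two outgoing edges inside the component, and keep both. At every other vertex of the component, keep the first edge of a shortest path to the hub.
- At each remaining rich vertex, keep the first edge of a shortest path to a component of rank at least two.

Delete all other edges and all unreachable vertices. Each side edge now leads to one hub, and both edges of a hub lead back to it. At most $s$ hubs remain, and the rank is at most $2s$.

Call the hubs and the $u_j$ *stations*. Suppress every vertex of in-degree one other than the root and the stations. At most $2s$ non-root vertices have larger in-degree, so at most $B=4s+1$ vertices remain. Subdivide each edge leaving a station so that the walk it begins reaches the next station in exactly $B$ steps. The resulting shape is in $\mathcal S$ and has size $O(s^2)$.

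For $z\in\{0,1\}^s$, label this shape to obtain $G_z$. The side edge at $u_j$ gets $1-z_j$, and its other edge, if $j<s$, gets $z_j$. The two edges leaving a hub get $0$ and $1$. All other edges get $0$, and exactly the hubs are labeled acc. With $c$ the distance from the root to $u_1$, put

$$w_z=0^c\,z_10^{B-1}\cdots z_s0^{B-1}.$$

If $z'\ne z$, then $w_{z'}$ takes a side edge of $G_z$ at the first difference and ends at a hub. The word $w_z$ cannot be followed past $u_s$. ■

**Theorem 6.** *Let $\mathcal S$ be a shape class of bounded out-degree, over a vocabulary containing two attributes and a primitive. Exactly one of the following holds.*

1. *The orders of relays are bounded, and so are the numbers of forks on rooted walks. Then all examples are strictly $k$-tame for some $k$, and CoreClassic is efficiently learnable from positive examples with one-sided error.*
2. *The orders of relays are bounded, but the numbers of forks on rooted walks are not. Then all examples are $k$-tame for some $k$, and CoreClassic is efficiently learnable on-line from positive and negative examples.*
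3. *The orders of relays are unbounded. Then prediction is at least as hard as predicting Boolean formulas.*

*In cases 2 and 3, every one-sided learner can be forced to make $2^{\Omega(N^{1/3})}$ mistakes with targets and examples of size at most $N$. This holds even if it knows $N$ and has unlimited time.*

**Proof:** Case 1 follows from Lemma 6 and Theorem 4, and case 2 from Lemma 6 and Theorem 5. Case 3 is Theorem 3.

In case 2, the final claim follows from Lemmas 7 and 1. In case 3, note that for $z\in\{0,1\}^s$ the language $\{0,1\}^s\setminus\{z\}$ has an acyclic DFA with $2s+1$ states. Lemma 3 turns these DFAs and the words $z$ into a diagonal family with $2^s$ members of size $O(s^3)$. Lemma 1 applies again. ■

**Example:** The shapes of rank at most $k$ fall under case 1. Case 2 contains the class generated by paths in which every vertex has an edge to one additional vertex with two loops. The class generated by paths with doubled edges falls under case 3, although its shapes are acyclic and have treewidth at most two. □

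## 6. Related work

### 6.1. Learning algorithms

The closest positive result is Theorem 5 of CH. Their learner is a closure algorithm in the sense of Helmbold, Sloan and Warmuth (1990). SketchLearn approximates the closure from inside, and Lemma 5 shows that this still allows a polynomial mistake bound. The algorithm of Frazier and Pitt (1996) needs no restriction on examples, but it uses membership queries, and ours do not.

Two ingredients come from elsewhere. Describing a walk by the few moments at which a new edge meets an old vertex is a device from the study of random graphs (Broder & Shamir, 1987; see also Puder, 2015). The list-keeping rule in Theorem 5 is the standard method for learning disjunctions in the infinite attribute model of Blum (1992), applied here to defects.

### 6.2. Negative learnability results

The hardness proofs of CH use examples with unboundedly many equalities. Theorem 1(b) needs only a constant number, at the price of a stronger assumption. It follows the consistency method of Pitt and Valiant (1988). Coding by prime cycles goes back to Stockmeyer and Meyer (1973), and ten Cate et al. (2022) use it to force large fitting queries, much as in Theorem 1(a). Lemma 1 is a standard adversary argument.

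Cohen (1998) proved that strings are cryptographically hard to learn from acyclic DFAs, and deduced the hardness of Classic. The reduction from formulas to automata in Theorem 3 rederives his result. The new part is Lemmas 2 and 3, which carry this hardness into every shape class with unbounded relays, together with the converse in Lemma 6.

## 7. Concluding remarks

Cycles do not prevent CoreClassic from being learned from positive examples, although they force the learner to use hypotheses outside the language. For shape classes of bounded out-degree, strict tameness characterizes efficient one-sided learning. If Boolean formulas are hard to predict, tameness characterizes efficient prediction.

Several questions remain. Bounded out-degree is automatic for a fixed finite role alphabet and is not needed in Theorems 4 and 5, but we have not classified shape classes without it. We have not optimized the constant in the exponent of Lemma 5, or the constant 513 in Theorem 1. Finally, we do not know whether negative examples allow descriptions with $k$ equalities to be predicted in time $g(k)(n_t+n)^{O(1)}$ for some function $g$.

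## Notes

1. Küsters and Borgida (2001) showed that subsumption and least common subsumers depend on whether attributes are partial or total. We use the structural test of CH throughout. It is the order in which their product construction gives the least common subsumer. We do not treat the additional inferences that hold for total attributes.
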